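# Truthful Simultaneous Approximation of Multi-criteria Submodular Function Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract** Du, Li, Xiu and Xu showed that $k$ players with nonnegative submodular payoffs can share one random set whose guarantee to each player, relative to her own optimum, beats that of a uniformly random set. We ask what can be guaranteed when the payoffs are private and the mechanism must be truthful in expectation. As the size $n$ of the ground set grows, the best truthful ratio tends to $1/2$ for symmetric functions and $k\ge2$, and to $\max\{1/k,1/4\}$ for general functions. The upper bounds allow payments and unlimited computation. For two players with symmetric functions the convergence is slow: the best ratio exceeds $1/2$ by at least $1/(16\log_2 n)$ and by at most $O(\log\log n/\log n)$. For three or more players the excess is at most $2^{-\Omega(\sqrt{\log n})}$.

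**Keywords** Multi-criteria · Submodular function maximization · Truthful mechanism · Existence

## 1 Introduction

Let $X$ be a set of $n$ elements. A function $f:2^X\to\mathbb R$ is *submodular* if $f(A)+f(B)\ge f(A\cup B)+f(A\cap B)$ for all $A,B\subseteq X$, and *symmetric* if $f(A)=f(X\setminus A)$ for all $A$. Let $\mathcal L$ be the set of *lotteries*, that is, probability distributions on $2^X$. We write

$$\langle f,\mu\rangle=\mathbf E_{S\sim\mu}f(S),\qquad \|f\|=\max_S|f(S)|.$$

Given nonnegative submodular functions $f_1,\dots,f_k$, a lottery $\mu$ is an *$\alpha$-randomized solution* if

$$\langle f_j,\mu\rangle\ge\alpha\|f_j\|,\qquad j=1,\dots,k.$$

A uniformly random set gives $\alpha=1/4$, and $\alpha=1/2$ for symmetric functions [10]. Du, Li, Xiu and Xu [7] improved both values for every $k$. They determined the optimal symmetric ratio $2^{k-1}/(2^k-1)$, and obtained $\max\{1/k,\,2^{k-2}/(2^k-1)\}$ in general.

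They interpret the criteria as the payoffs of $k$ players and $\alpha$ as a measure of fairness. Their lottery is computed from the payoffs, so the players must disclose them. This raises the question studied here: *how much fairness remains if the players can lie?*

### 1.1 The $k$-criteria Game with Private Payoffs

Each player reports a function from a class $\mathcal F$. A *mechanism* consists of a map $M:\mathcal F^k\to\mathcal L$ and expected payments $\pi_j:\mathcal F^k\to\mathbb R$. It is *payment-free* if every $\pi_j$ is zero.

**Definition 1.1**

(i) A mechanism is *truthful* (in expectation) if, for every player $j$, all $f,f'\in\mathcal F$ and all reports $\mathbf y$ of the others,
$$\langle f,M(f,\mathbf y)\rangle-\pi_j(f,\mathbf y)\ \ge\ \langle f,M(f',\mathbf y)\rangle-\pi_j(f',\mathbf y).$$

(ii) It has *ratio* $\alpha$ if its output is always an $\alpha$-randomized solution for the reported functions.

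We assume no continuity, measurability, anonymity or computational efficiency. Let $\tau_k^{s}(n)$ be the supremum of the ratios of truthful mechanisms for nonnegative symmetric submodular functions on $n$ elements. Define $\tau_k^{a}(n)$ in the same way without symmetry.

Two payment-free mechanisms are obviously truthful. One outputs a uniformly random set. The other, *random dictatorship*, outputs an optimal set of a uniformly random player and has ratio $1/k$.

### 1.2 Our Contributions

We show that, as $n\to\infty$, no truthful mechanism beats the better of these two.

1. For *symmetric* submodular functions (Theorems 3.1 and 3.4),
$$\frac12+\frac1{16\log_2n}\ \le\ \tau_2^s(n)\ \le\ \frac12+O\Big(\frac{\log\log n}{\log n}\Big),$$
$$\frac12\ \le\ \tau_k^s(n)\ \le\ \frac12+2^{-\Omega(\sqrt{\log n})}\qquad(k\ge3).$$

2. For *asymmetric* submodular functions (Theorem 4.1), $\tau_k^a(n)=1/k$ when $k\le3\le n$, and
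$$\frac14\ \le\ \tau_k^a(n)\ \le\ \frac14+O\Big(\frac{\log\log n}{\log n}\Big)\qquad(k\ge4).$$

The implied constants are absolute. The upper bounds hold already for cut functions of weighted graphs and digraphs, respectively. The lower bounds use no payments.

**Table 1** Guarantees with public payoffs [7], and optimal truthful ratios as $n\to\infty$

| $k$ | Symmetric, public | Symmetric, truthful | Asymmetric, public | Asymmetric, truthful |
|---|---|---|---|---|
| 2 | $2/3$ | $1/2$ | $1/2$ | $1/2$ |
| 3 | $4/7$ | $1/2$ | $1/3$ | $1/3$ |
| 4 | $8/15$ | $1/2$ | $\ge4/15$ | $1/4$ |
| 5 | $16/31$ | $1/2$ | $\ge8/31$ | $1/4$ |

### 1.3 Background and Applications

In the clustering application of [7], one bipartition of a data set must serve several dissimilarity measures. If different parties supply these measures, each can distort its own to steer the result. With money, the Vickrey–Clarke–Groves mechanism maximizes the *sum* of the payoffs truthfully. Our results show that individual guarantees behave differently: on large data sets, no pricing scheme supports a fixed improvement on the guarantee of coin tossing.

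### 1.4 Prior and Related Results

The closest work is [7], which builds on the bi-criteria MAX-CUT results of Angel, Bampis and Gourvès [2]. Bhangale, Kopparty and Sachdeva [4] study simultaneous constraint satisfaction against jointly attainable target values. In all these papers the objectives are public. We know of no earlier bounds on $\tau_k^s$ or $\tau_k^a$ beyond those given by the two mechanisms above and by the non-existence results for public objectives.

Gibbard [13] characterized truthful randomized voting rules that use only rankings. For cardinal reports, Hylland's theorem (see [9]) gives random dictatorship under unanimity and an unrestricted domain, and Barberà, Bogomolnaia and van der Stel [3] obtain structural results under smoothness assumptions. These hypotheses are unavailable here. Filos-Ratsikas and Miltersen [12] discuss the lack of a general cardinal characterization. Their polynomial impossibility bounds for welfare concern ordinal mechanisms and mechanisms that consult one random voter. Our two-player mechanism has the latter form (see also [11]), and its novelty lies in the menu that it offers.

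Lower bounds against all truthful-in-expectation mechanisms are known for submodular public projects [6, 8], where they rely on computational restrictions. Unconditional bounds are known for scheduling [1, 15], where each player cares only about her own allocation.

Section 2 collects the tools. Sections 3 and 4 treat symmetric and asymmetric functions, Sect. 5 gives two corollaries, and Sect. 6 lists open questions.

## 2 Preliminaries

### 2.1 Facts Useful for the Existence Result

The first lemma is a form of the sampling argument of Feige, Mirrokni and Vondrák [10].

**Lemma 2.1** *Let $f$ be nonnegative, symmetric and submodular, and let $A\subseteq X$. Suppose a random set $S$ satisfies $\Pr[b\in S]=q$ for all $b\notin A$, and $\Pr[a\in S\mid S\setminus A]=r$ for all $a\in A$. Then*
$$\mathbf Ef(S)\ge\big(r(1-q)+q(1-r)\big)f(A).$$

*Proof* A submodular function $g$ on $[m]=\{1,\dots,m\}$ satisfies
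$$g(R)\ge g(\emptyset)+\sum_{i\in R}\big(g([i])-g([i-1])\big).$$
Hence $\mathbf Eg(R)\ge(1-r)g(\emptyset)+rg([m])$ whenever all marginals of $R$ equal $r$. Applying this inside $A$, conditionally on $S\setminus A$, gives
$$\mathbf Ef(S)\ge r\,\mathbf Ef(A\cup S)+(1-r)\,\mathbf Ef(S\setminus A).$$
Apply it again outside $A$, discard $f(\emptyset)$ and $f(X)$, and use symmetry. □

For $\xi\in[-1,1]^X$, let $F(\xi)=\mathbf Ef(S)$, where $S$ contains each $a$ independently with probability $(1+\xi_a)/2$. All second partial derivatives of this multilinear extension are nonpositive when $f$ is submodular [5]. This gives the following.

**Fact 2.2** *The function $F$ is concave along nonnegative directions. For vectors $v,w\ge0$, whenever all four points lie in the cube,*
$$F(\xi+v-w)+F(\xi-v+w)\ge F(\xi+v+w)+F(\xi-v-w).$$

### 2.2 Facts Useful for the Non-existence Results

In this subsection, $V$ is a linear space of set functions on $X$, and $\mathcal C$ is a nonempty open convex cone in $V$ consisting of nonnegative functions. The space of all maps $\mathcal C^k\to\mathcal L$ is compact in the product topology. Cluster points are taken in this space.

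**Lemma 2.3** *If a truthful mechanism on $\mathcal C$ has ratio $\alpha$, then so does some payment-free truthful mechanism on $\mathcal C$.*

*Proof* Adding two truthfulness inequalities gives, for each player, the usual monotonicity condition
$$\langle x-x',M(x,\mathbf y)-M(x',\mathbf y)\rangle\ge0.\tag{2.1}$$
Fix a player and put $M_\lambda(x,\mathbf y)=M(\lambda x,\mathbf y)$. By (2.1),
$$\langle x,M_\lambda(x,\mathbf y)\rangle\ge\langle x,M(x',\mathbf y)\rangle-2\|x'\|/\lambda .$$
As $\lambda\to\infty$, the left side therefore tends to $\sup_{x'}\langle x,M(x',\mathbf y)\rangle$. No report to $M_\lambda$ yields more than this supremum. Thus any cluster point of $M_\lambda$ is truthful for this player without payments.

The operation preserves the ratio. For every other player it preserves (2.1), and it preserves payment-free truthfulness if that already holds. Apply it to each player in turn. □

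In a payment-free truthful mechanism, a player facing reports $\mathbf y$ has *utility*
$$U(x)=\langle x,M(x,\mathbf y)\rangle=\max_{x'}\langle x,M(x',\mathbf y)\rangle .$$
As is standard [16], $U$ is convex and $1$-Lipschitz, with subgradient $M(x,\mathbf y)$ at $x$. Consequently,
$$s\mapsto\langle v,M(x+sv,\mathbf y)\rangle\ \text{ is nondecreasing, and integrates to the increment of }U.\tag{2.2}$$

The next lemma bounds the curvature of all these utilities by that of one function, which does not depend on the other players' reports.

**Lemma 2.4** *Suppose a truthful mechanism on $\mathcal C$ has ratio $\alpha$. Then there are a payment-free truthful mechanism $M^*$ on $\mathcal C$ with ratio $\alpha$, and a nonempty compact set $R\subseteq\mathcal L$, with the following property. Put*
$$h(x)=\max_{\mu\in R}\langle x,\mu\rangle\qquad(x\in V).$$
*For every player and all reports of the others, her utility $U^*$ in $M^*$ is such that $h-U^*$ is convex on $\mathcal C$.*

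*Proof* By Lemma 2.3 we may start from a payment-free truthful $M$. Let $R$ be the closure of its range.

*Step 1: an averaged inequality.* Consider player 1; the others are treated identically. Let $x$ and $x'=x+v$ lie in $\mathcal C$, and let $\mathbf y=(y_2,\dots,y_k)\in\mathcal C^{k-1}$. Take $\rho>0$ with all $y_j+\rho v\in\mathcal C$, and let $\mathbf r$ be uniform on $[0,\rho]^{k-1}$. We claim that, for every $\eta>0$,
$$\mathbf E\langle v,M(x',\mathbf y+\mathbf rv)-M(x,\mathbf y+\mathbf rv)\rangle\le\Lambda_\eta(x,v),\tag{2.3}$$
where
$$\Lambda_\eta(x,v)=\frac{h(x'+\eta v)-h(x')+h(x-\eta v)-h(x)}{\eta}.$$

For a positive integer $N$ and a vector $\mathbf s\ge0$, define
$$x_\ell=x+\tfrac\ell Nv,\qquad \mathbf y_\ell=(y_j+r_jv+s_jx_\ell)_{j\ge2},\qquad \Delta_\ell=M(x_\ell,\mathbf y_\ell)-M(x_{\ell-1},\mathbf y_\ell),$$
$$\Phi(\mathbf r,\mathbf s)=\sum_{\ell=1}^N\langle v,\Delta_\ell\rangle,\qquad \Psi(\mathbf r,\mathbf s)=\sum_{\ell=1}^N\langle x_\ell,\Delta_\ell\rangle .$$
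By (2.2), $\Phi(\cdot,\mathbf s)$ is a signed sum of bounded coordinatewise monotone functions, so it is Riemann integrable. The left side of (2.3) is $\mathbf E\Phi(\mathbf r,\mathbf 0)$.

Passing from $\mathbf y_{\ell-1}$ to $\mathbf y_\ell$ adds a nonnegative multiple of $v$ to each report. By (2.2), applied to one player at a time, this cannot decrease $\langle v,M(x_{\ell-1},\cdot)\rangle$. Telescoping gives
$$\Phi(\mathbf r,\mathbf s)\le\langle v,M(x',\mathbf y_N)-M(x,\mathbf y_0)\rangle\le2\|v\|.\tag{2.4}$$
Truthfulness for player 1 gives $\langle x_{\ell-1},\Delta_\ell\rangle\le0\le\langle x_\ell,\Delta_\ell\rangle$. Therefore
$$0\le\Psi\le\Phi/N\le2\|v\|/N.$$

Fix $j\ge2$. The expression $\sum_\ell\langle y_j+r_jv+s_jx_\ell,\Delta_\ell\rangle$ is a signed sum of utilities of player $j$. By (2.2), its increments in $r_j$ are integrals of $\Phi$, and its increments in $s_j$ are integrals of $\Psi$. Going around the rectangle $[0,\rho]\times[0,\lambda]$ yields
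$$\int_0^\rho\big(\Phi|_{s_j=\lambda}-\Phi|_{s_j=0}\big)\,dr_j=\int_0^\lambda\big(\Psi|_{r_j=\rho}-\Psi|_{r_j=0}\big)\,ds_j .$$
The right side has absolute value at most $2\lambda\|v\|/N$. Raising $s_2,\dots,s_k$ to $\lambda$ one at a time, we obtain
$$\mathbf E\Phi(\mathbf r,\mathbf 0)\le\mathbf E\Phi(\mathbf r,\lambda\mathbf 1)+\frac{2k\lambda\|v\|}{\rho N}.\tag{2.5}$$

Now take $\mathbf s=\lambda\mathbf 1$, and put $\mu=M(x,\mathbf y_0)$ and $\mu'=M(x',\mathbf y_N)$. Start from an arbitrary profile and move the players one at a time to $(x,\mathbf y_0)$, as in the familiar argument for identical voters (cf. [12, Lemma 2]). When player 1 adopts $x$, the expectation of $x$ does not fall. When player $j$ adopts $\lambda x+y_j+r_jv$, the expectation of that function does not fall, so the expectation of $x$ falls by at most $2\|y_j+r_jv\|/\lambda$.

Hence $\langle x,\mu\rangle\ge h(x)-O(1/\lambda)$, uniformly in $\mathbf r$ and $N$. Likewise $\langle x',\mu'\rangle\ge h(x')-O(1/\lambda)$. Since $\mu,\mu'\in R$, it follows that
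$$-\eta\langle v,\mu\rangle\le h(x-\eta v)-h(x)+O(1/\lambda),$$
$$\eta\langle v,\mu'\rangle\le h(x'+\eta v)-h(x')+O(1/\lambda).$$
Insert these bounds into (2.4) and (2.5). Letting $N\to\infty$ and then $\lambda\to\infty$ proves (2.3).

*Step 2: removing the average.* Fix a finite set $\mathcal U\subset V$. For a positive integer $I$, put $w_j=\sum_{v\in\mathcal U}r_{j,v}v$, where the $r_{j,v}$ are independent and uniform on $\{1/I^2,2/I^2,\dots,1/I\}$. Define the finite average
$$M_I(x_1,\dots,x_k)=\mathbf E\,M(x_1+w_1,\dots,x_k+w_k).$$
At any fixed profile this is defined for all large $I$; where it is undefined, put $M_I=M$. Since $\|w_j\|=O(1/I)$, each truthfulness inequality and each ratio inequality holds for $M_I$ up to $O(1/I)$.

For $v\in\mathcal U$, condition on all variables except $r_{2,v},\dots,r_{k,v}$, and apply (2.3) to the shifted reports with $\rho=1/I$. By coordinatewise monotonicity, replacing the continuous average by the grid average costs at most $4k\|v\|/I$. Moreover, $\Lambda_\eta$ is continuous in $x$. Thus a cluster point $M'$ of $M_I$ is truthful without payments, has ratio $\alpha$, and satisfies
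$$\langle v,M'(x+v,\mathbf y)-M'(x,\mathbf y)\rangle\le\Lambda_\eta(x,v)\tag{2.6}$$
for every player, all admissible $x,\mathbf y,\eta$, and all $v\in\mathcal U$. These are closed conditions. By the finite intersection property, one mechanism $M^*$ satisfies them for all $v\in V$.

*Step 3: convexity.* Restrict $h$ and $U^*$ to a segment in $\mathcal C$. Apply (2.6) to two points at which both restrictions are differentiable, and let $\eta\to0$. This shows that the derivative of $h-U^*$ is nondecreasing on a set of full measure. As $h-U^*$ is Lipschitz, it is convex on the segment. □

Write $D_vh(x)=h(x+v)+h(x-v)-2h(x)$. If this quantity is small along a segment, a player who moves along the segment has little effect on the expectation of $v$.

**Lemma 2.5** *Let $M^*$ and $h$ be as in Lemma 2.4, and suppose $x\pm v,\ x'\pm v\in\mathcal C$. Put $x_\ell=x+\frac\ell N(x'-x)$, where $N$ is a positive integer. For every player and all $\mathbf y$,*
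$$\langle v,M^*(x,\mathbf y)-M^*(x',\mathbf y)\rangle\le\frac12\sum_{\ell=0}^ND_vh(x_\ell)+\frac{\|x'-x\|}{N}.$$

*Proof* Put $U_\ell^\pm=U^*(x_\ell\pm v)$ and $d_\ell=D_vU^*(x_\ell)$. Lemma 2.4 gives $d_\ell\le D_vh(x_\ell)$. For $0<\ell<N$, convexity of $U^*$ gives
$$U_{\ell+1}^++U_{\ell-1}^-\ge2U^*(x_\ell)=U_\ell^++U_\ell^--d_\ell .$$
Summing, and using the Lipschitz bound at both ends, we get
$$(U_0^+-U_0^-)-(U_N^+-U_N^-)\le\sum_{\ell=1}^{N-1}d_\ell+\frac{2\|x'-x\|}N.$$
The subgradient inequalities at $x$ and $x'$ give
$$2\langle v,M^*(x,\mathbf y)\rangle\le U_0^+-U_0^-+d_0,\qquad 2\langle v,M^*(x',\mathbf y)\rangle\ge U_N^+-U_N^--d_N.$$
The last two displays imply the lemma. □

To make $D_vh$ small, we borrow the stability argument for exponential perturbations from online learning [14].

**Lemma 2.6** *Let $u_1,\dots,u_m\in V$ be nonnegative, with $\sum_iu_i\le1$ pointwise. Let $z_1,\dots,z_m$ be independent with density $e^{-|z|/\sigma}/(2\sigma)$. For $h$ as above and every $x\in V$,*
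$$\sum_{i=1}^m\mathbf E\,D_{\sigma u_i}h\Big(x+\sum_jz_ju_j\Big)\le2\sigma.$$

*Proof* Put $H(z)=h(x+\sum_jz_ju_j)$. Wherever this Lipschitz function is differentiable, $\partial_iH=\langle u_i,\mu\rangle$ for a maximizer $\mu\in R$. Thus $\partial_iH\ge0$ and $\sum_i\partial_iH\le1$ almost everywhere.

Shifting one coordinate by $s\ge0$ changes the density of $z$ by a factor of at most $e^{s/\sigma}$. Since $H$ is nondecreasing, the $i$th term is at most
$$\mathbf E[H(z+\sigma e_i)-H(z)]\le\mathbf E[\partial_iH(z)]\int_0^\sigma e^{s/\sigma}ds\le2\sigma\,\mathbf E[\partial_iH(z)].$$
Sum over $i$. □

### 2.3 A Nested Family of Cut Functions

For $a\ne b$, let $\gamma_{ab}(S)$ indicate that $S$ separates $a$ from $b$, and put $\gamma_{aa}=0$. A *cut function* is a nonnegative combination of the $\gamma_{ab}$. A *directed cut function* is a nonnegative combination of the arc indicators $\mathbf 1[a\in S,\,b\notin S]$.

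Let $\mathcal C_1$ and $\mathcal C_2$ consist of the combinations in which every edge, respectively every arc, has positive weight. Each is an open convex cone in its linear span, and $\mathcal C_1\subseteq\mathcal C_2$.

Take $X=(\mathbb F_2^d)^T$. Let $\chi$ range over the $m=2^d-1$ nontrivial characters $\mathbb F_2^d\to\{\pm1\}$. For $1\le t\le T$, let $\mathbf E_t$ be the average over all ordered pairs $(a,b)\in X^2$ with $a_{<t}=b_{<t}$, that is, with the same first $t-1$ components. Define
$$g_t=\mathbf E_t\gamma_{ab},\qquad u_{t,\chi}=-2\,\mathbf E_t[\chi(a_t+b_t)\gamma_{ab}],\qquad f_{t,\chi}=g_t+\tfrac12u_{t,\chi}.$$

**Fact 2.7**

(i) *The function $f_{t,\chi}$ is a cut function with maximum $1$. It is also a sum of two directed cut functions, each with maximum $1$.*

(ii) *Pointwise, $u_{t,\chi}\ge0$, $\ \sum_{t,\chi}u_{t,\chi}\le1$, and $\ 2g_t\le1-\sum_{s<t}\sum_\chi u_{s,\chi}$.*

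*Proof* (i) We have $f_{t,\chi}=\mathbf E_t[(1-\chi(a_t)\chi(b_t))\gamma_{ab}]$. The weights are nonnegative and sum to $1$, and $A=\{a:\chi(a_t)=1\}$ cuts every edge of positive weight. Orienting all these edges out of $A$, or all into $A$, gives the two directed cut functions.

(ii) Let $\xi$ be the $\pm1$ indicator of $S$, so that $\gamma_{ab}(S)=(1-\xi(a)\xi(b))/2$. For uniform $a\in X$, put $P_t=\mathbf E\big[\mathbf E[\xi(a)\mid a_{<t}]^2\big]$. Under $\mathbf E_t$, the points $a,b$ are independent given their common prefix. Hence
$$2g_t(S)=1-P_t,\qquad u_{t,\chi}(S)=\mathbf E\big[\mathbf E[\chi(a_t)\xi(a)\mid a_{<t}]^2\big].$$
Parseval's identity on $\mathbb F_2^d$ gives $P_{t+1}=P_t+\sum_\chi u_{t,\chi}(S)$. Finally, $P_1\ge0$ and $P_{T+1}=1$. □

## 3 Symmetric Submodular Functions

We first construct a mechanism for two players, and then bound all mechanisms.

### 3.1 Existence of a Truthful Mechanism Beating One Half

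**Theorem 3.1** *For $n\ge2$ and two players with nonnegative symmetric submodular functions, there is a payment-free truthful mechanism with ratio*
$$\frac12+\frac1{16\log_2n}.$$

*Proof* Put $p=2\log_2n$ and $\kappa=4^{-1/p}$. For $\theta\in\mathbb R^X$ and $G\subseteq X$, let $\theta_G$ agree with $\theta$ on $G$ and vanish elsewhere.

A *paired lottery* is specified by a partition of $X$ into possibly empty groups $G_1,\dots,G_{2n}$, and a vector $\theta\in[0,1]^X$ with $\|\theta_{G_i}\|_p\le1$ for every $i$. To sample it, draw independent uniform signs $s_1,s_3,\dots,s_{2n-1}$ and put $s_{2i}=-s_{2i-1}$. Then include each $a\in G_i$ independently with probability $(1+s_i\theta_a)/2$. The set $\mathcal P$ of paired lotteries is compact.

The mechanism picks one of the two players uniformly at random and outputs her favourite lottery in $\mathcal P$, breaking ties by a fixed rule. A report matters only when its author is picked, so the mechanism is truthful.

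Fix a player with function $f$ and optimal set $A$, and let $W=\max_{\nu\in\mathcal P}\langle f,\nu\rangle$. Take $G_1=A$, $G_2=X\setminus A$ and $\theta\equiv n^{-1/p}=2^{-1/2}$. Lemma 2.1, applied conditionally on $s_1$, gives
$$W\ge\tfrac12(1+n^{-2/p})f(A)=\tfrac34f(A).\tag{3.1}$$
It remains to control the lottery chosen by the other player.

**Claim 3.2** *Every $\nu\in\mathcal P$ satisfies $\langle f,\nu\rangle+\kappa W\ge\frac{1+\kappa}2f(A)$.*

Together with (3.1), the claim gives
$$\frac{\langle f,\nu\rangle+W}2\ge\Big(\frac{1+\kappa}4+\frac{3(1-\kappa)}8\Big)f(A)=\Big(\frac12+\frac{1-\kappa}8\Big)f(A).$$
This proves the theorem, since $1-\kappa=1-2^{-1/\log_2n}\ge1/(2\log_2n)$.

To prove the claim, let $\theta$ be the vector of $\nu$. For each nonempty group $G$ of $\nu$, put $\lambda_G=\|\theta_{G\setminus A}\|_p$. As $\lambda_G^p+\|\theta_{G\cap A}\|_p^p\le1$, the arithmetic–geometric mean inequality gives $\lambda_G\|\theta_{G\cap A}\|_p\le\kappa$. Define
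$$\theta'_a=\lambda_G\theta_a/\kappa\quad(a\in G\cap A),\qquad \theta'_b=\theta_b/\lambda_G\quad(b\in G\setminus A),$$
with $\theta'_b=0$ if $\lambda_G=0$. The restrictions of $\theta'$ to $G\cap A$ and to $G\setminus A$ both have $p$-norm at most $1$. So $\theta'$ and the at most $n$ pairs $(G\setminus A,\,G\cap A)$ define a lottery $\nu'\in\mathcal P$. Denote the sign of $G\setminus A$ in $\nu'$ by $t_G$.

We now modify $\nu$ twice without increasing its value. First make the signs $s_G$ of all groups independent. The inequality in Fact 2.2, applied to one pair at a time, gives
$$\langle f,\nu\rangle\ge\mathbf EF\Big(\sum_Gs_G\theta_G\Big).$$
Next, given $s$, draw independent signs $t_G$ with means $\lambda_Gs_G$. Concavity along $\theta'_{G\setminus A}$, applied to one group at a time, gives
$$\mathbf EF\Big(\sum_Gs_G\theta_G\Big)\ge\mathbf EF\Big(\sum_G\big(s_G\theta_{G\cap A}+t_G\theta'_{G\setminus A}\big)\Big).$$
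Let $\nu''$ be the lottery on the right. In it, the $t_G$ are independent uniform signs, and $\mathbf E[s_G\mid t]=\lambda_Gt_G$.

The pair $(t,S\setminus A)$ has the same law under $\nu'$ and $\nu''$, and each $b\notin A$ has marginal $1/2$. Given this pair, an element $a\in G\cap A$ belongs to $S$ with probability
$$\frac{1+\lambda_G\theta_at_G}2\ \text{ under }\nu'',\qquad \frac{1-\lambda_G\theta_at_G/\kappa}2\ \text{ under }\nu'.$$
Under the mixture $(\nu''+\kappa\nu')/(1+\kappa)$, this conditional probability is exactly $1/2$. Lemma 2.1 with $q=r=1/2$ now yields
$$\langle f,\nu\rangle+\kappa W\ge\langle f,\nu''\rangle+\kappa\langle f,\nu'\rangle\ge\tfrac{1+\kappa}2f(A).\qquad\square$$

### 3.2 Non-existence of Substantially Better Mechanisms

The following proposition also covers directed cuts, for use in Sect. 4.

**Proposition 3.3** *Let $c\in\{1,2\}$, $J\in\{2,3\}$, $0<\varepsilon\le1$, and let $T\ge J$ be an integer. Put $K=\lceil T/\varepsilon\rceil$ and $d=68+\lceil13\log_2K\rceil$. Suppose a truthful mechanism for $k\ge cJ$ players on $n\ge2^{dT}$ elements has ratio $\frac1{2c}+\varepsilon$, for cut functions if $c=1$ and for directed cut functions if $c=2$. Then there are $\beta_1,\dots,\beta_T\in[0,1]$ with*
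$$\beta_t\ge\varepsilon+\sum_{s=t-J+1}^{t-1}\beta_s\qquad(J\le t\le T).\tag{3.2}$$

*Proof* Fix the reports of any surplus players. Give surplus elements no edges and delete them from the output. We may thus assume that $k=cJ$ and that $X$ is the set of Sect. 2.3. Restrict the mechanism to $\mathcal C_c$, and take $M^*$ and $h$ from Lemma 2.4. Set
$$\delta=\frac1{4K},\qquad\sigma=\frac{2^{10}K^2}m,\qquad N=\Big\lfloor\frac m{32K}\Big\rfloor-1.$$
Since $m\ge2^{67}K^{13}$, we have
$$\frac{8\sigma}\delta=\frac{2^{15}K^3}m\le1,\qquad\frac{N+1}m\le\frac1{32K},\qquad N\sigma\ge16K.\tag{3.3}$$

*Step 1: choosing the reports.* Independently, choose uniform nontrivial characters $\chi_1,\dots,\chi_T$ and variables $z_{t,\chi}$ with the density of Lemma 2.6. Write $u_t=u_{t,\chi_t}$ and $f_t=f_{t,\chi_t}$. Decompose $f_t=\sum_{i=1}^cf_t^i$, taking $f_t^1=f_t$ if $c=1$ and using Fact 2.7(i) if $c=2$. Every report will contain the background
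$$B=\sum_{t=1}^T\Big(\delta g_t+\sum_\chi z_{t,\chi}u_{t,\chi}\Big)=\sum_{t=1}^T\mathbf E_t\Big[\Big(\delta-2\sum_\chi z_{t,\chi}\chi(a_t+b_t)\Big)\gamma_{ab}\Big].$$

For $q\in\mathbb F_2^d$, the sum $\sum_\chi z_{t,\chi}\chi(q)$ has fourth moment $12m(m+1)\sigma^4\le24m^2\sigma^4$. There are at most $2Tm$ such sums. The probability that one of them exceeds $\delta/8$ in absolute value is therefore at most
$$48Tm^3(8\sigma/\delta)^4\le48\cdot2^{60}K^{13}/m<\tfrac12.$$
When none does, the coefficients inside each $\mathbf E_t$ lie in $[3\delta/4,5\delta/4]$. Adding $\pm\sigma u_t$ changes them by at most $\delta/4$. Since $\mathbf E_1$ involves all pairs and $g_t\le1/2$, we then have
$$B\in\mathcal C_1,\qquad B\pm\sigma u_t\in\mathcal C_1\ \text{ for all }t,\qquad\|B\|\le\delta T\le\varepsilon/4.\tag{3.4}$$

Call a triple $(t,i,s)$ *relevant* if $J\le t<T$, $1\le i\le c$ and $t-J+2\le s\le t$. There are at most $4T$ relevant triples. Define
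$$x_\ell^{t,i}=B+\Big(1-\frac\ell N\Big)f_{t-J+1}^i+\frac\ell Nf_{t+1}^i,\qquad Y=\frac1{2\sigma}\sum_{(t,i,s)\text{ relevant}}\ \sum_{\ell=0}^ND_{\sigma u_s}h(x_\ell^{t,i}).$$
As $h$ is convex on the whole span of $\mathcal C_c$, the variable $Y$ is always defined and nonnegative.

In a relevant triple, $t-J+1<s<t+1$, so $x_\ell^{t,i}$ does not depend on $\chi_s$. Condition on everything except $\chi_s$ and $(z_{s,\chi})_\chi$. Lemma 2.6 and Fact 2.7(ii) show that each term of the double sum has expectation at most $2\sigma/m$. By (3.3),
$$\mathbf EY\le4T(N+1)/m\le\varepsilon/8.$$
Thus $Y\le\varepsilon/4$ with probability at least $1/2$. Fix an outcome for which both this bound and (3.4) hold.

*Step 2: a chain of profiles.* Divide the players into $J$ teams of size $c$, indexed by the residues modulo $J$. A team is *at level $s$* if its $i$th member reports $B+f_s^i$ for each $i$. For $J\le t\le T$, let $\mu_t$ be the output of $M^*$ when team $s\bmod J$ is at level $s$ for each $s=t-J+1,\dots,t$. Put
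$$\beta_s=\langle u_s,\mu_{\max\{s,J\}}\rangle\in[0,1].$$

To pass from $\mu_t$ to $\mu_{t+1}$, one team moves from level $t-J+1$ to level $t+1$. Move its members one at a time. For a relevant triple $(t,i,s)$, (3.4) allows us to apply Lemma 2.5 with $v=\sigma u_s$. It shows that the move of member $i$ decreases the expectation of $u_s$ by at most
$$\frac1{2\sigma}\sum_{\ell=0}^ND_{\sigma u_s}h(x_\ell^{t,i})+\frac1{N\sigma}.$$
These bounds are nonnegative. Their total over all relevant triples is at most $Y+4T/(N\sigma)\le\varepsilon/2$.

Fix $t$ with $J\le t\le T$. If $t-J+1\le s<t$ and $\max\{s,J\}\le t'<t$, then $(t',i,s)$ is relevant. Hence
$$\sum_{s=t-J+1}^{t-1}\langle u_s,\mu_t\rangle\ge\sum_{s=t-J+1}^{t-1}\beta_s-\frac\varepsilon2.\tag{3.5}$$

*Step 3: using the ratio.* Each report $B+f_t^i$ has maximum at least $1$. By (3.4),
$$\langle f_t^i,\mu_t\rangle\ge\frac1{2c}+\varepsilon-\frac\varepsilon4.$$
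Summing over $i$ gives $2\langle f_t,\mu_t\rangle\ge1+3\varepsilon/2$. On the other hand, Fact 2.7(ii) gives
$$2f_t=2g_t+u_t\le1+u_t-\sum_{s=t-J+1}^{t-1}u_s.$$
Taking expectations under $\mu_t$ and applying (3.5) proves (3.2). □

**Theorem 3.4** *Every truthful mechanism for cut functions on $n$ elements, with or without payments, has ratio at most*
$$\frac12+O\Big(\frac{\log\log n}{\log n}\Big)\ \text{ if }k\ge2,\qquad\frac12+2^{-\Omega(\sqrt{\log n})}\ \text{ if }k\ge3.$$

*Proof* Apply Proposition 3.3 with $c=1$ and $\varepsilon\le1/2$.

For $J=2$, take $T=\lceil1/\varepsilon\rceil+2$. Then (3.2) gives $\beta_T\ge(T-1)\varepsilon>1$, which is impossible. Thus ratio $1/2+\varepsilon$ requires
$$\log_2n<dT=O\big(\varepsilon^{-1}\log(1/\varepsilon)\big).$$

For $J=3$, (3.2) gives $\beta_3\ge\varepsilon$, and $\beta_t\ge2\beta_{t-2}$ for $t\ge4$. Taking $T=5+2\lceil\log_2(1/\varepsilon)\rceil$ forces $\beta_T\ge2$. Thus ratio $1/2+\varepsilon$ requires
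$$\log_2n<dT=O\big(\log^2(1/\varepsilon)\big).$$
Solving these two inequalities for $\varepsilon$ completes the proof. □

### 3.3 Remarks on the Proofs of Theorems 3.1 and 3.4

Both proofs concern the same conflict. A lottery that favours one player's cut tends to keep each side of that cut together. This harms a second player whose edges lie inside the sides, so she must be given more influence than the first.

The $p$-norm constraint supplies this extra influence, since splitting a group in two gains a factor $1/\kappa=1+\Theta(1/\log n)$. Proposition 3.3 shows that every truthful mechanism must make a similar concession. The graph of $f_t$ is a disjoint union of complete bipartite graphs, each inside one side of every earlier level. The influence $\beta_t$ granted at level $t$ barely drops when another player jumps from a coarser level to a finer one. So the influences must keep increasing, although they cannot exceed $1$.

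With three players, the finest must be compensated for two others. The influences then grow at least like the Fibonacci numbers, which accounts for the faster decay.

## 4 Asymmetric Submodular Functions

Two players who want opposite orientations of the same bipartite graph have an undirected cut function as their total payoff. This is the role of the teams in Proposition 3.3.

**Theorem 4.1** *For $k\le3\le n$, we have $\tau_k^a(n)=1/k$. For $k\ge4$,*
$$\frac14\le\tau_k^a(n)\le\frac14+O\Big(\frac{\log\log n}{\log n}\Big),$$
*and for $k\ge6$ the error term improves to $2^{-\Omega(\sqrt{\log n})}$. The upper bounds hold already for directed cut functions.*

*Proof* Random dictatorship has ratio $1/k$. A uniformly random set has expected value at least $\|f\|/4$ for every nonnegative submodular $f$ [10]. This proves the lower bounds.

The case $k=1$ is trivial. For $k=2,3$, use the instance of [7, Example 4.2], in which each player owns one arc of a directed $k$-cycle. A set cuts at most one of these arcs, so no lottery has ratio above $1/k$.

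For $k\ge4$, apply Proposition 3.3 with $c=2$ and $J=2$. For $k\ge6$, apply it with $c=2$ and $J=3$. In each case choose $T$ as in the proof of Theorem 3.4. □

## 5 Algorithmic and Game-theoretic Corollaries

Du et al. give polynomial-time algorithms for MAX-CUT with ratios about $0.586$ for two criteria and $0.502$ for three [7, Corollary 5.2]. Neither guarantee is compatible with truthfulness.

**Corollary 5.1** *Let $k\ge2$ and $\alpha>1/2$. No algorithm that finds an $\alpha$-randomized solution for every instance of weighted $k$-criteria MAX-CUT can be made truthful by payments.*

*Proof* For real weights this is Theorem 3.4. If only rational weights are accepted, round the weights to $I$ digits and take a cluster point as $I\to\infty$. The resulting map has ratio $\alpha$ and satisfies (2.1), which is all that the proof of Lemma 2.3 uses. So the argument of Theorem 3.4 applies again. □

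The loss is specific to dominant strategies. The next statement follows directly from the proof of [7, Theorem 3.3], and we record it for contrast.

**Corollary 5.2** *Let the payoffs be nonnegative, symmetric and submodular. Suppose each player $j$ names a set $A_j$, and the outcome is the symmetric difference of the sets named by a uniformly random nonempty subset of the players. Then every mixed Nash equilibrium yields a $\frac{2^{k-1}}{2^k-1}$-randomized solution.*

*Proof* By [7, Lemma 2.2], $f_j(S)+f_j(S\triangle A_j)\ge f_j(A_j)$ for every $S$. Pair each nonempty subset of the other players with its union with $\{j\}$, and count $\{j\}$ separately. This shows that, by naming an optimal set, player $j$ secures $\frac{2^{k-1}}{2^k-1}\|f_j\|$ whatever the others name. In equilibrium she receives at least this much. □

## 6 Concluding Remarks

The limiting truthful ratio is now known for every $k$, in both the symmetric and the asymmetric case. The rates of convergence are known only in part. For two symmetric criteria, our bounds on the excess over $1/2$ differ by a factor $O(\log\log n)$. For three symmetric criteria, we do not know whether the excess is polynomially small in $n$. For four asymmetric criteria, we do not know whether an analogue of Theorem 3.1 holds.

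We also make no claim that the mechanism of Theorem 3.1 runs in polynomial time. Can a polynomial-time truthful mechanism for bi-criteria MAX-CUT achieve ratio $1/2+1/\operatorname{polylog}n$?
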